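\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,tabularx,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Analysis of the Smoothing Scheme\\ for Black-Box Non-Smooth Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gasnikov et al.\ (2022) showed that a convex Lipschitz function on $\R^d$ can be minimized from its values in about $d^{1/4}/\varepsilon$ successive iterations, at no cost in the total number of oracle calls, in any $p$-norm geometry with $p\in[1,2]$. We give a short proof of this theorem from first principles, for the same smoothing, gradient estimator and accelerated method. The estimator is bounded by integrating along a random half-circle between its two query points. Batching is analyzed inside the proximal step, so the variance of a batch is never estimated. The proof needs no concentration of measure, Poincar\'e inequality, volume estimate or large-deviation bound. It also removes a logarithmic factor and a restriction on $\varepsilon$ from the original statement.
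\end{abstract}

\section{Problem Formulation}
The problem under study is
\begin{equation}\label{problem}
f_*=\min_{x\in Q\subseteq\R^d}f(x),
\end{equation}
where $f$ is known only through an oracle that reports its values with an error of at most $\Delta\ge0$. Fix $p\in[1,2]$ and let $1/p+1/q=1$. Let $Q_\gamma$ be the set of points within Euclidean distance $\gamma$ of $Q$. We take $d\ge2$ and work in the setting of \cite{source}.\footnote{For $d=1$ one has $\kappa=1$ below and inequality \eqref{fourth} is immediate. The rest of the proof is the same.}
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=12pt]
\item $Q$ is closed and convex, $f$ is convex on $Q_\gamma$, and \eqref{problem} has a solution $x_*$.
\item On $Q_\gamma$, $f$ is $M$-Lipschitz in the $p$-norm and $M_2$-Lipschitz in the $2$-norm.
\item We are given a starting point $x^0\in Q$, a number $R$ and a differentiable prox-function $\omega$. Its Bregman divergence $V(z,w)=\omega(w)-\omega(z)-\ip{\nabla\omega(z)}{w-z}$ satisfies
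\begin{equation}\label{prox}
V(z,w)\ge\tfrac12\|w-z\|_p^2\quad(z,w\in Q),\qquad V(x^0,x_*)\le\tfrac12R^2 .
\end{equation}
\end{itemize}
The usual choice of $\omega$ gives $R^2=3\min\{q-1,2\ln d\}\,\|x^0-x_*\|_p^2$, which is within the bound $R=O(\|x^0-x_*\|_p\ln d)$ of \cite{source}.\footnote{For $r\in(1,2]$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex in the $r$-norm \cite{bcl}. Put $r=\max\{p,1+1/(2\ln d)\}$. H\"older's inequality gives $\|h\|_r^2\le\|h\|_p^2\le3\|h\|_r^2$, so $\omega(x)=\frac{3}{2(r-1)}\|x-x^0\|_r^2$ works.}

The number of oracle calls needed for \eqref{problem} was studied in \cite{djww,shamir}. With a stochastic subgradient oracle, Duchi, Bartlett and Wainwright \cite{dbw} reduced the number of successive iterations to the order $d^{1/4}/\varepsilon$. The main theorem of Gasnikov et al.\ \cite[Theorem 2.4]{source} reaches this number with function values alone. In the Euclidean case it gives accuracy $\varepsilon$ after $O(d^{1/4}M_2R/\varepsilon)$ iterations and $O(dM_2^2R^2/\varepsilon^2)$ calls.

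Its proof combines results from six other papers, listed in Section~\ref{comparison}. Our aim is a proof for all $p\in[1,2]$ that imports none of them. Apart from elementary inequalities, we use the divergence theorem, mollification, rotation invariance and the moments of a Gaussian variable. Section~\ref{scheme} states the steps, and the Appendix proves them in full.

\section{Smoothing Scheme}\label{scheme}
Throughout, $u$ is uniform on the Euclidean unit ball and $e$ is uniform on the Euclidean unit sphere. The scheme replaces $f$ by
\[
f_\gamma(x)=\E f(x+\gamma u).
\]

\begin{theorem}[the smoothed function]\label{smooth}
The function $f_\gamma$ is convex and continuously differentiable on $Q$. For $x,y\in Q$,
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=12pt]
\item $f(x)\le f_\gamma(x)\le f(x)+\gamma M_2$;
\item $\nabla f_\gamma(x)=\frac d\gamma\,\E[f(x+\gamma e)\,e]$;
\item $\|\nabla f_\gamma(y)-\nabla f_\gamma(x)\|_q\le L\|y-x\|_p$, where $L=\sqrt d\,M/\gamma$.
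\end{itemize}
\end{theorem}
These properties are known. The proof in Appendix~\ref{pf:smooth} obtains the third from the second in one line.

The gradient is estimated from a pair of oracle calls, as in \cite{shamir,source}:
\begin{equation}\label{estimator}
g(x,e)=\frac{d}{2\gamma}\bigl(f(x+\gamma e)-f(x-\gamma e)+\delta_+-\delta_-\bigr)\,e .
\end{equation}
The errors $\delta_\pm$ of the two calls satisfy $|\delta_\pm|\le\Delta$. They may be random and may depend on $e$.

\begin{theorem}[the estimator]\label{moment}
Let $x\in Q$ and $\kappa=\kappa(p,d)=(\E\|e\|_q^4)^{1/2}$. Then
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=12pt]
\item $\E g(x,e)=\nabla f_\gamma(x)+b$, where $b=\frac d{2\gamma}\E[(\delta_+-\delta_-)e]$ and $\|b\|_q\le\sqrt d\,\Delta/\gamma$;
\item if $\Delta\le\gamma M_2/\sqrt d$, then $\E\|g(x,e)\|_q^2\le\sigma^2:=18\,\kappa\,dM_2^2$;
\item $1/d\le\kappa=O\bigl(\min\{q,\ln d\}\,d^{2/q-1}\bigr)$.
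\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{pf:moment}. The point is that $f(x+\gamma e)-f(x-\gamma e)$ is typically $\sqrt d$ times smaller than its Lipschitz bound. To see why, join the two query points by a random half of a great circle. At each moment, given the position and hence the gradient of $f$, the velocity is a uniformly random tangent direction. The slope along the path is therefore of order $M_2/\sqrt d$.

The next statement accounts for batching in every norm.

\begin{lemma}[batching]\label{batch}
Let $z\in Q$ be fixed, and let $\xi_1,\dots,\xi_B$ be bounded martingale differences in $\R^d$. For every bounded random point $w\in Q$, however it depends on the $\xi_j$,
\[
\E\bigl[\ip{\xi_1+\dots+\xi_B}{z-w}-V(z,w)\bigr]\le\frac12\sum_{j=1}^B\E\|\xi_j\|_q^2 .
\]
\end{lemma}
The proof is in Appendix~\ref{pf:batch}.

We now describe the method. If $\varepsilon\ge\min\{M,M_2\}R$, then $x^0$ is already an $\varepsilon$-solution, so let $0<\varepsilon<\min\{M,M_2\}R$. Set
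\begin{equation}\label{parameters}
\gamma=\frac{\varepsilon}{2M_2},\quad
T=\Bigl\lceil\frac{512\,\sigma^2R^2}{\varepsilon^2}\Bigr\rceil,\quad
N=\min\Bigl\{\Bigl\lceil\frac{8d^{1/4}\sqrt{MM_2}\,R}{\varepsilon}\Bigr\rceil,\,T\Bigr\},\quad
B=\Bigl\lceil\frac TN\Bigr\rceil .
\end{equation}
The weights are $A=4R^2/\varepsilon$, $A_k=Ak^2/N^2$ and $a_k=A_k-A_{k-1}$. Starting from $z^0=x^0$, the batched accelerated gradient method \cite{lan} computes, for $k=1,\dots,N$,
\begin{equation}\label{method}
\begin{aligned}
y^k&=\frac{A_{k-1}x^{k-1}+a_kz^{k-1}}{A_k},
&\qquad g^k&=\frac1B\sum_{j=1}^Bg(y^k,e^{k,j}),\\
z^k&=\argmin_{w\in Q}\bigl\{a_k\ip{g^k}{w}+V(z^{k-1},w)\bigr\},
&x^k&=\frac{A_{k-1}x^{k-1}+a_kz^k}{A_k}.
\end{aligned}
\end{equation}
The $2B$ query points of an iteration lie in $Q_\gamma$ and can be evaluated in parallel.

For the analysis, order the pairs of calls lexicographically in $(k,j)$. The \emph{past} of a pair consists of the directions and answers of all earlier pairs. Each direction $e^{k,j}$ is uniform and independent of its past. The errors may depend on both the direction and the past.\footnote{One can also let the errors depend on the later directions of the batch, provided $\Delta\le\varepsilon^2/(24dM_2R)$. In Appendix~\ref{pf:main}, form $\xi^k$ from the noiseless estimates and put all the noise into $b^k$. Then $\|b^k\|_q\le d\Delta/\gamma\le\varepsilon/(12R)$, and nothing else changes.} We call the noise \emph{centered} if $\E[(\delta_+-\delta_-)e\mid\text{past}]=0$ for every pair. This holds for errors with conditional mean zero, the case in which the estimator is treated as unbiased in \cite{source}.

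\begin{theorem}\label{main}
Suppose that the noise is centered and $\Delta\le\varepsilon/(2\sqrt d)$, or that it is adversarial and $\Delta\le\varepsilon^2/(24\sqrt d\,M_2R)$. Then method \eqref{method} achieves $\E f(x^N)-f_*\le\varepsilon$. Its number of successive iterations is
\[
N=O\Bigl(\frac{d^{1/4}\sqrt{MM_2}\,R}{\varepsilon}\Bigr),
\]
and its number of zeroth-order oracle calls is
\[
2NB=O\Bigl(\frac{\kappa(p,d)\,dM_2^2R^2}{\varepsilon^2}\Bigr)=
\begin{cases}
O\bigl(dM_2^2R^2/\varepsilon^2\bigr),&p=2,\\[2pt]
O\bigl((\ln d)M_2^2R^2/\varepsilon^2\bigr),&p=1.
\end{cases}
\]
All implied constants are absolute.
\end{theorem}
The proof is in Appendix~\ref{pf:main}.

Theorem~\ref{main} contains Theorem 2.4 of \cite{source}. There the bound on calls hides a further logarithm, and for $p=1$ it is assumed that $\varepsilon\lesssim d^{-1/4}M_2^{3/2}R/M^{1/2}$. The survey \cite[Theorem 3]{survey} states the bound without the logarithm, but keeps this restriction and does not prove the batching step. The adversarial noise level is the one in \cite[Appendix A.11]{source}, which follows \cite{noise} and treats $p=2$ and compact $Q$.

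We turn to the origin of the ideas. The surface formula for $\nabla f_\gamma$ is classical \cite{ny,fkm}. Integration along a rotation is the argument of Maurey and Pisier for Gaussian measures \cite{pisier}, extended to rotation-invariant pairs by Bobkov and Volzone \cite{bv}. It suits \eqref{estimator} because the query points are antipodal, so $f$ never has to be compared with its mean or median. Lemma~\ref{batch} is the induction on a smooth conjugate function used by Kakade, Sridharan and Tewari \cite{kst} for Rademacher complexities; related arguments appear in \cite{jn,njls,cotter}. The potential function for \eqref{method} is the standard one \cite{lan}. What we add is the observation that these devices, used in this way, replace all the imported estimates.

\section{Discussion}
\subsection{Comparison With Earlier Proofs}\label{comparison}
The table shows what each step rests on.
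\begin{center}\small
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Step & In \cite{source} & Here\\
\midrule
Smoothness & Total variation between shifted balls and a double-factorial estimate \cite{dbw,yns} & The surface formula and $\E\ip he^2=\|h\|_2^2/d$\\[3pt]
Second moment & Concentration on the sphere and bounds on $\|e\|_q$ \cite{shamir,bgg,gvg} & One integral over a half-circle and the moments of $\ip he$\\[3pt]
Batching & Large deviations in $2$-smooth spaces \cite{jn}, then integration of the tail & The optimality condition of the proximal step\\[3pt]
Convergence & Lan's theorem \cite{lan} & One telescoping sum, based on the same optimality condition\\
\bottomrule
\end{tabularx}
\end{center}
The later analyses known to us also rely on concentration or on a Poincar\'e inequality. Kornilov et al.\ \cite{kornilov} quote the smoothing theorem of \cite{source} and use concentration on the sphere. Abronin, Gasnikov and Dvinskikh \cite{abronin} take the second moment from the spherical Poincar\'e inequality, which gives a better constant than ours. Both papers treat more general problems, in the Euclidean geometry. Akhavan et al.\ \cite{akhavan} handle $p$-norms in an online setting, using a different estimator and a weighted Poincar\'e inequality on the $\ell_1$-sphere.

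\subsection{Batching Technique}
The usual analysis first replaces $V(z,w)$ by $\frac12\|w-z\|_p^2$. It must then bound $\E\|\sum_j\xi_j\|_q^2$. For $q>2$ this takes a separate inequality and can cost a factor of order $\min\{q,\ln d\}$. But that factor has already been paid in $R^2$. Lemma~\ref{batch} keeps $V$, so it is not paid again.

It also matters that only second moments enter. Lemma A.1 of \cite{source} assumes a sub-Gaussian bound on the estimator, but is applied with the second-moment bound in its place. The two can be far apart. Take $f(x)=x_1$, $q=\infty$ and $\Delta=0$. Then $\|g-\nabla f_\gamma\|_\infty\ge d/2-1$ whenever the first coordinate of $e$ exceeds $1/\sqrt2$, which has probability $\exp(-O(d))$. The squared sub-Gaussian parameter is thus $\Omega(d)$, while the second moment is $O(\ln d)$. Lemma~\ref{batch} closes this gap.

\section*{Conclusion}
The complexity bounds of the smoothing scheme follow from two elementary inequalities. The moment bound \eqref{sphere} gives the smoothness constant, the bias and the second moment. The optimality condition \eqref{three} gives the gain from batching and the accelerated rate. We have not revisited the strongly convex, saddle-point or distributed extensions in \cite{source}.

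\appendix
\section{Appendix}

\subsection{Preliminaries}
Let $v$ be uniform on the unit sphere of an $n$-dimensional subspace of $\R^d$. For $h\in\R^d$ and every integer $m\ge1$,
\begin{equation}\label{sphere}
\E\ip hv^{2m}\le(m/n)^m\,\|h\|_2^{2m}.
\end{equation}
Indeed, a standard Gaussian vector in the subspace has the form $\rho v$, with $\rho$ independent of $v$ and $\E\rho^{2m}\ge(\E\rho^2)^m=n^m$. Moreover, $\E\ip h{\rho v}^{2m}\le1\cdot3\cdots(2m-1)\,\|h\|_2^{2m}\le m^m\|h\|_2^{2m}$.

By the case $m=1$, any random variable $\phi$ with $|\phi|\le c$ satisfies
\begin{equation}\label{average}
\|\E[\phi e]\|_q\le\|\E[\phi e]\|_2=\max_{\|h\|_2=1}\E[\phi\ip he]\le c/\sqrt d .
\end{equation}

For the analysis, extend $f$ to $\R^d$ by $x\mapsto\inf_{w\in Q_\gamma}\{f(w)+M_2\|x-w\|_2\}$. The extension is $M_2$-Lipschitz. By mollification, it is a uniform limit of smooth $M_2$-Lipschitz functions.

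\subsection{Proof Of Theorem \ref{smooth} (The Smoothed Function)}\label{pf:smooth}
On $Q$, the function $f_\gamma$ is an average of convex functions, so it is convex. The first item follows from Jensen's inequality and the Lipschitz bound.

The area of a sphere of radius $\gamma$ is $d/\gamma$ times the volume of its ball. For smooth $f$, the divergence theorem therefore gives
\[
\nabla f_\gamma(x)=\E\nabla f(x+\gamma u)=\frac d\gamma\,\E[f(x+\gamma e)\,e].
\]
Under uniform approximation of $f$, both $f_\gamma$ and the right-hand side converge uniformly. Hence $f_\gamma$ is continuously differentiable in general, with the same formula.

The third item is now \eqref{average} with $\phi=\frac d\gamma\bigl(f(y+\gamma e)-f(x+\gamma e)\bigr)$ and $c=\frac d\gamma M\|y-x\|_p$.\qed

\subsection{Proof Of Theorem \ref{moment} (The Estimator)}\label{pf:moment}
\textbf{Mean.} Since $-e$ has the same law as $e$, the formula for $\E g$ follows from Theorem~\ref{smooth}. The bound on $b$ is \eqref{average} with $c=d\Delta/\gamma$.

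\medskip\noindent\textbf{Second moment.} Put $D=f(x+\gamma e)-f(x-\gamma e)$. We claim that
\begin{equation}\label{fourth}
(\E D^4)^{1/4}\le2\pi\gamma M_2/\sqrt d .
\end{equation}
By uniform approximation, we may assume that $f$ is smooth. Let $e,v$ be the first two columns of a uniformly random orthogonal matrix, and set
\[
e_t=e\cos t+v\sin t,\qquad v_t=\tfrac{\mathrm d}{\mathrm dt}e_t=-e\sin t+v\cos t .
\]
As $e_0=e$ and $e_\pi=-e$,
\[
D=-\gamma\int_0^\pi\ip{\nabla f(x+\gamma e_t)}{v_t}\,\mathrm dt .
\]
Multiplying the matrix on the right by a fixed rotation preserves its law, so each pair $(e_t,v_t)$ is distributed as $(e,v)$. Given $e$, the vector $v$ is uniform on the unit sphere of $e^\perp$. Jensen's inequality and \eqref{sphere} with $m=2$, $n=d-1$ yield
\[
\E D^4\le(\pi\gamma)^4\,\E\ip{\nabla f(x+\gamma e)}{v}^4\le(\pi\gamma M_2)^4\Bigl(\frac2{d-1}\Bigr)^2 .
\]
This proves \eqref{fourth}, because $d-1\ge d/2$. Since $|\delta_+-\delta_-|\le2\gamma M_2/\sqrt d$, the Cauchy--Schwarz and Minkowski inequalities give
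\[
\E\|g(x,e)\|_q^2\le\frac{d^2}{4\gamma^2}\bigl(\E(D+\delta_+-\delta_-)^4\bigr)^{1/2}\kappa\le(\pi+1)^2\kappa\,dM_2^2\le\sigma^2 .
\]

\noindent\textbf{Size of $\kappa$.} The lower bound follows from $\|e\|_q\ge\|e\|_\infty\ge d^{-1/2}$. Let $m=1+\lceil\min\{q/2,\ln d\}\rceil\ge2$. By Jensen's inequality and \eqref{sphere} for each coordinate,
\[
(\E\|e\|_{2m}^4)^{1/2}\le(\E\|e\|_{2m}^{2m})^{1/m}\le d^{1/m}\,m/d .
\]
If $2m\ge q$, use $\|e\|_q^2\le d^{2/q-1/m}\|e\|_{2m}^2$. Otherwise $\|e\|_q\le\|e\|_{2m}$ and $m\ge\ln d$, so that $d^{1/m}<3$. In both cases $\kappa\le3m\,d^{2/q-1}$.\qed

\subsection{Proof Of Lemma \ref{batch} (Batching)}\label{pf:batch}
Let $\Phi(s)=\max_{w\in Q}\{\ip s{z-w}-V(z,w)\}$, and let $z_s$ be the maximizer, which exists and is unique by strong convexity. The optimality condition $\ip{s+\nabla\omega(z_s)-\nabla\omega(z)}{w-z_s}\ge0$ can be written as
\begin{equation}\label{three}
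\ip s{z_s-w}\le V(z,w)-V(z_s,w)-V(z,z_s)\qquad(w\in Q).
\end{equation}
With \eqref{prox}, this gives $\ip s{z-w}-V(z,w)\le\Phi(s)-\frac12\|z_s-w\|_p^2$. Add the inequality
\[
\ip t{z-w}\le\ip t{z-z_s}+\tfrac12\|t\|_q^2+\tfrac12\|z_s-w\|_p^2
\]
and maximize over $w$ to obtain
\[
\Phi(s+t)\le\Phi(s)+\ip t{z-z_s}+\tfrac12\|t\|_q^2 .
\]
For $s=\xi_1+\dots+\xi_{j-1}$ and $t=\xi_j$, the middle term has mean zero. Since $\Phi(0)=0$, summing over $j$ gives $\E\Phi(\sum_j\xi_j)\le\frac12\sum_j\E\|\xi_j\|_q^2$. The lemma follows from the definition of $\Phi$.\qed

\subsection{Proof Of Theorem \ref{main}}\label{pf:main}
By \eqref{parameters}, $T\le NB\le2T$. The quantities rounded up in \eqref{parameters} are at least $1$, because $\kappa d\ge1$ and $\varepsilon<\min\{M,M_2\}R$. This gives both complexity bounds, and it remains to bound the error. The estimates \eqref{estimator} are bounded, hence so are the iterates, and all expectations below are finite.

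In both noise regimes $\Delta\le\gamma M_2/\sqrt d$. Apply Theorem~\ref{moment} to each pair of calls, conditionally on its past. We get
\[
g^k=\nabla f_\gamma(y^k)+b^k+\xi^k,\qquad\|b^k\|_q\le\frac{\varepsilon}{12R},
\]
where $b^k$ is the average of the conditional biases, which vanish for centered noise. The vector $\xi^k$ is the average of $B$ martingale differences $\xi^{k,j}$ with $\E\|\xi^{k,j}\|_q^2\le4\sigma^2$.

\medskip\noindent\textbf{One step.} Let $\ell$ be the linearization of $f_\gamma$ at $y^k$. Put $r_k=A_k\bigl(f_\gamma(x^k)-\ell(x^k)\bigr)$ and $V_k=V(z^{k-1},z^k)$. Since $\ell$ is affine and $\ell\le f_\gamma$ on $Q$,
\begin{align*}
A_kf_\gamma(x^k)&=A_{k-1}\ell(x^{k-1})+a_k\ell(z^k)+r_k\\
&\le A_{k-1}f_\gamma(x^{k-1})+a_kf_\gamma(x_*)+a_k\ip{\nabla f_\gamma(y^k)}{z^k-x_*}+r_k .
\end{align*}
Here $f_\gamma(x_*)\le f_*+\varepsilon/2$. Also, \eqref{three} gives $a_k\ip{g^k}{z^k-x_*}\le V(z^{k-1},x_*)-V(z^k,x_*)-V_k$. So the potential
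\[
P_k=\E\bigl[A_k(f_\gamma(x^k)-f_*)+V(z^k,x_*)\bigr]
\]
satisfies
\begin{equation}\label{step}
P_k-P_{k-1}\le\frac{a_k\varepsilon}2
+\E\Bigl[r_k-\frac{V_k}2\Bigr]
+\E\Bigl[a_k\ip{\xi^k}{x_*-z^k}-\frac{V_k}2\Bigr]
+a_k\E\ip{b^k}{x_*-z^k}.
\end{equation}
We bound the three expectations in turn.

\medskip\noindent\textbf{Curvature.} The first is at most $4\sigma^2a_k^2/B$. Note that $x^k-y^k=\frac{a_k}{A_k}(z^k-z^{k-1})$ and $a_k^2/A_k\le4A/N^2$. If $N<T$, then $N^2\ge8LA$ by \eqref{parameters}, and smoothness gives
\[
r_k\le\frac{La_k^2}{2A_k}\|z^k-z^{k-1}\|_p^2\le\frac{4LA}{N^2}V_k\le\frac{V_k}2 .
\]
If $N=T$, then $B=1$. Theorem~\ref{moment} with $\Delta=0$ shows that $\|\nabla f_\gamma\|_q\le\sigma$ on $Q$. Hence $r_k\le2\sigma a_k\|z^k-z^{k-1}\|_p\le V_k/2+4\sigma^2a_k^2$.

\medskip\noindent\textbf{Sampling.} The second is also at most $4\sigma^2a_k^2/B$. We may replace $x_*$ by $z^{k-1}$, because $\E\ip{\xi^k}{x_*-z^{k-1}}=0$. Condition on the first $k-1$ iterations, apply Lemma~\ref{batch} with $z=z^{k-1}$, $w=z^k$ and $\xi_j=2a_k\xi^{k,j}/B$, and divide by two.

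\medskip\noindent\textbf{Bias.} Since $f_\gamma(x^k)\ge f(x^k)\ge f_*$, we have $\E\|z^k-x_*\|_p^2\le2P_k$. The last term of \eqref{step} is therefore at most $a_k\varepsilon\sqrt{2P_k}/(12R)\le a_k\varepsilon\sqrt{P_k}/(8R)$.

\medskip\noindent\textbf{Summation.} As $a_k\le2A/N$, the curvature and sampling terms add up to at most $16A\sigma^2a_k/T\le a_k\varepsilon/8$. Let $P=\max_{0\le k\le N}P_k$. Sum \eqref{step} up to the index of this maximum, using $P_0\le R^2/2$ and $\sum_{k=1}^Na_k\varepsilon=A\varepsilon=4R^2$:
\[
P\le\frac{R^2}2+4R^2\Bigl(\frac12+\frac18+\frac{\sqrt P}{8R}\Bigr)=3R^2+\frac R2\sqrt P .
\]
Equivalently, $(\sqrt P-2R)(\sqrt P+\frac32R)\le0$, so $P\le4R^2$. Finally,
\[
\E f(x^N)-f_*\le\E f_\gamma(x^N)-f_*\le\frac{P_N}{A}\le\varepsilon .
\]
This completes the proof.\qed

\end{document}
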